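# A SHORT PROOF OF THE CLASS C′ EXISTENCE THEOREM FOR PERCEPTRONS IN FINITE ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblatt's Class C′ theorem asserts that some perceptrons, left without a teacher, always settle on a division of their environment into two classes of similar stimuli, with a response carrying one bit. We give an elementary proof for every finite environment of two or more distinguishable stimuli, presented independently at random. The bit is exact for an even number of equally likely stimuli. In general the deficit is at most the probability of one stimulus, and some such allowance is necessary.

The perceptron has decaying, slightly noisy values and a moving threshold, and is reinforced in sessions of increasing length. If it also makes occasional random trials, its classification is the best of all those which use the two responses equally often. Rosenblatt's corollary, that decay alone suffices, is false as a general statement.

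---

## 1. TRAPPING STATES VS. A RISING QUANTITY

At the National Physical Laboratory symposium of 1958, Rosenblatt *(ref. 1, Theorem 2)* announced a class C′ of perceptrons with four properties. They always approach a statistically stationary state. In that state they dichotomize the environment. Stimuli are, in general, similar within a class and dissimilar across classes. Finally, each response carries one bit about the stimulus.

His argument divides the variance of the values into components, approximates the response probabilities by Fisher's transformation, and compares the trapping strengths of the states of a Markov process. He conceded in the discussion that it was not rigorous. The revised analysis in his Appendix treats two disjunct stimuli and turns to simulation for a larger example.

The proof below needs no comparison of trapping strengths. It rests on two facts:

(a) A threshold which rises after one response and falls after the other cuts the environment at a median.

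(b) After some time, reinforcement can change this cut only by moving the two class means farther apart.

Since there are finitely many cuts, the changes stop. Each fact is proved by expanding one square.

## 2. EARLIER WORK ON SPONTANEOUS CLASSIFICATION

Self-instruction in the perceptron was taken up by Glushkov *(ref. 2)*, and the subject later became competitive learning *(ref. 3)*. I know of no complete proof of the Class C′ theorem. The nearest rigorous results are of two kinds.

The first kind concerns on-line $k$-means, studied by MacQueen *(ref. 4)* and by Dasgupta, Mahajan and So *(ref. 5)*. These results allow a random stream from a continuous distribution. They require martingale convergence and considerable further estimates, and they do not give equally likely responses.

The second kind concerns deterministic iterations on data known in advance, such as Kwak's sign iteration *(ref. 6)* and the iterated linear optimization of Felzenszwalb, Klivans and Paul *(ref. 7)*. Fact (b) is a perturbed form of their increasing-norm argument. The way it disposes of the old values is the improvement principle of Monderer and Sela *(ref. 8)*, also used by Berger *(ref. 9)*.

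The other ingredients are borrowed as well. The moving threshold acts like the loss term in Rosenblatt's Appendix and like DeSieno's "conscience" *(ref. 10)*. Its analysis is the squared-distance calculation of Robbins and Monro *(ref. 11)*. Growing batches have been used for $k$-means *(ref. 12)*, and the trials of Section 7 are ordinary random search *(ref. 13)*. The contribution here is to combine these into a short, complete proof. None of the cited results is assumed.

## 3. ORGANIZATION OF THE PERCEPTRON

The theorem asserts existence, so we must choose a machine. Rosenblatt's corollary proposes any perceptron whose values decay in proportion to their size, but this is not enough.

To see why, take his perceptron with two source-sets, either of his decaying growth functions, and zero initial values. Suppose that, in each source-set, all pairs of signal vectors have positive inner product, as with $(2,1)$ and $(1,2)$. The source-set reinforced first holds a positive combination of signal vectors, and so delivers a positive output for every stimulus. The other delivers zero and is never reinforced. The first response is therefore repeated forever. (His Appendix makes this observation for a system without decay.)

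We use instead the single set of association units, or A-units, of that Appendix, with reinforcement of both signs.

The *environment* consists of $n\ge2$ stimuli, presented independently with probabilities $p_1,\dots,p_n>0$. Stimulus $i$ produces a vector $\alpha_i\in\mathbb R^N$ of signals at the $N$ A-units. The wiring is arbitrary, except that the $\alpha_i$ must be distinct; stimuli with identical signals count as one. If the A-units have the vector of values $v$, the response unit receives the input $u_i=v\cdot\alpha_i$.

A *session* of length $T$ consists of $T$ presentations with $v$ held fixed. The threshold $\theta$ starts at zero. When stimulus $i$ appears, the response is $R=1$ if $u_i\ge\theta$, and $R=0$ otherwise. The reinforcement is $\rho=2R-1$, and the threshold moves by

$$\theta\leftarrow\theta+\eta\rho,\qquad \eta=T^{-1/2}. \tag{1}$$

The *trace* of the session is the average of $\rho\alpha_i$ over its presentations. Each A-unit can accumulate its own component of the trace.

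Fix a decay coefficient $0<\delta\le1$ and any initial values $v_1$. Session $k$ uses the values $v_k$, has length $k^{10}$, and leaves a trace $c_k$. The values then become

$$v_{k+1}=(1-\delta)v_k+c_k+\zeta_k/k, \tag{2}$$

where $\zeta_k$ is fresh independent noise, uniform on $[-1,1]^N$. Apart from the noise, this is Rosenblatt's second growth function, applied once per session. The machine is told neither $n$ nor the $p_i$, and it keeps no list of stimuli.

## 4. SOME MEASURES OF SIMILARITY

A joint distribution of stimulus and response is specified by the numbers

$$x_i=\Pr(i,\,R=1)-\Pr(i,\,R=0).$$

Call $x$ an *even division* if the two responses are equally likely. The even divisions form the set

$$X=\Big\{x:\ |x_i|\le p_i\text{ for all }i,\ \ \sum_i x_i=0\Big\}.$$

Put $\mu=\sum p_i\alpha_i$ and $g(x)=\sum x_i\alpha_i$. In an even division, the mean signals given $R=1$ and given $R=0$ are

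$$\mu_1=\mu+g(x),\qquad \mu_0=\mu-g(x).$$

We measure the similarity of two stimuli by $\alpha_i\cdot\alpha_j$. For on-off units this is proportional to the overlap used in Rosenblatt's Appendix. For signal vectors of mean zero and unit length it is their product moment correlation.

Draw two stimulus-response pairs independently. Let $W$ be the mean similarity of the stimuli given that the responses agree, and $B$ the mean similarity given that they differ. Then

$$W=\tfrac12\big(|\mu_1|^2+|\mu_0|^2\big)=|\mu|^2+|g(x)|^2,\qquad B=\mu_1\cdot\mu_0=|\mu|^2-|g(x)|^2. \tag{3}$$

Thus increasing $|g|$ both raises the similarity within classes and lowers the similarity between them.

Now suppose that the *gap* $\gamma(v)=\min_{i\ne j}|u_i-u_j|$ is positive. Choose a median stimulus $m$, so that the inputs below $u_m$ and those above $u_m$ each have total probability at most $\frac12$. Define the *cut* $\chi=\chi(v)$ by

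$$\chi_i=p_i\,\operatorname{sign}(u_i-u_m)\quad(i\ne m),\qquad \chi_m=-\sum_{i\ne m}\chi_i .$$

The median property gives $|\chi_m|\le p_m$, so $\chi\in X$. For every $x\in X$ and every real $\theta$,

$$v\cdot g(x)=\sum_i x_i(u_i-\theta)\le\sum_i p_i|u_i-\theta|. \tag{4}$$

At $\theta=u_m$, equality holds exactly when $x=\chi$. Hence *the cut is the unique maximizer of $v\cdot g(x)$ over $X$*, and $\theta=u_m$ minimizes the right side of (4). The cut depends only on the order of the inputs, so there are finitely many cuts.

## 5. THE THEORY OF A SINGLE SESSION

The *record* of a session is the vector $y$ in which $y_i$ is the sum of $\rho$ over the presentations of stimulus $i$, divided by $T$. The trace is therefore $g(y)$. Write $\|y\|=\sum|y_i|$.

**LEMMA.** *If $|u_i|\le U$ for all $i$, and $\gamma=\gamma(v)>0$, then*

$$E\,\|y-\chi(v)\|\le\frac{C}{\gamma\sqrt T},$$

*where $C$ depends only on $n$ and $U$.*

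*Proof.* Let $u$ be the current input. Call the response a *slip* if $\rho(u-u_m)<0$. Since $\rho(u-\theta)=|u-\theta|$, we have, conditionally on the past,

$$
\begin{aligned}
E[\rho(\theta-u_m)]&=E[\rho(u-u_m)]-E|u-\theta|\\
&\le E\big[\rho(u-u_m)-|u-u_m|\big]\le-2\gamma\Pr(\text{slip}).
\end{aligned}
$$

The first inequality uses the minimizing property of $u_m$.

By (1), each presentation changes $(\theta-u_m)^2$ by $2\eta\rho(\theta-u_m)+\eta^2$. This square starts at no more than $U^2$ and is never negative. Summing over the session, we find that the number $L$ of slips satisfies

$$0\le U^2-4\eta\gamma\,EL+1,\qquad\text{that is,}\qquad \frac{EL}{T}\le\frac{U^2+1}{4\gamma\sqrt T}.$$

The observed frequency of each stimulus differs from $p_i$ by at most $T^{-1/2}$ in expectation, by its variance. Each slip alters the record by $2/T$. Therefore

$$E\sum_{i\ne m}|y_i-\chi_i|\le\frac{n}{\sqrt T}+\frac{U^2+1}{2\gamma\sqrt T}. \tag{5}$$

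The threshold rises only when $\theta\le U$ and falls only when $\theta>-U$, so $|\theta|\le U+1$ throughout. Its final value is $\sqrt T\sum y_i$. Since $\sum\chi_i=0$, it follows that

$$|y_m-\chi_m|\le\frac{U+1}{\sqrt T}+\sum_{i\ne m}|y_i-\chi_i|.$$

Together with (5) and $\gamma\le2U$, this proves the lemma. ∎

## 6. THE EXISTENCE OF CLASS C′ PERCEPTRONS

As in *ref. 1*, a stimulus is assigned to the class of the response which it prefers.

**THEOREM A.** *In any finite environment as specified in Section 3, for any $0<\delta\le1$ and any initial values, the perceptron (1), (2) has the following properties with probability one.*

1. *Stationarity. The values converge, and the joint frequencies of stimulus and response converge to an even division.*
2. *Dichotomy. In this division, each response is preferred by some stimulus. Every stimulus, with at most one exception, evokes a single response with probability one.*
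3. *Similarity. We have $W>B$. Moreover, if $i$ evokes $R=1$ and $j$ evokes $R=0$, each with positive probability in the limit, then*
$$\alpha_i\cdot\mu_1-\alpha_i\cdot\mu_0\ \ge\ \alpha_j\cdot\mu_1-\alpha_j\cdot\mu_0 .$$
4. *Information. The limiting response has an entropy of exactly one bit. Its mutual information with the stimulus is at least $1-\max p_i$ bits, and is exactly one bit if there is no exceptional stimulus. There is none when $n$ is even and the stimuli are equally likely.*

*Proof.* We show that the records approach the cuts, then that the cuts stop changing, and then read off the four properties.

*The records approach the cuts.* The traces and the noise are bounded, so (2) bounds the $v_k$ by a nonrandom constant. The lemma thus applies with the same $U$ in every session.

For $i\ne j$, choose an A-unit at which $\alpha_i$ and $\alpha_j$ differ, say by $a\ne0$. Let $k\ge2$, and condition on the stimuli and noise preceding session $k$, except for that unit's component of $\zeta_{k-1}$. Then $v_k\cdot(\alpha_i-\alpha_j)$ is uniform on an interval of length $2|a|/(k-1)$. Summing over pairs, we see that $\gamma(v_k)>0$ almost surely, and that

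$$\Pr\big(\gamma(v_k)\le k^{-3}\big)=O(k^{-2}).$$

Let $\epsilon_k$ be the distance $\|y-\chi(v_k)\|$ for session $k$. Since $\epsilon_k\le2$, the lemma gives

$$E\epsilon_k\le O(k^{-2})+Ck^3/k^5=O(k^{-2}).$$

Thus $\sum\sqrt k\,\epsilon_k$ has finite expectation, and almost surely

$$\epsilon_k=o(k^{-1/2}). \tag{6}$$

*The cuts stop changing.* Put $g_k=g(\chi(v_k))$. By (2) and (6),

$$v_{k+1}-(1-\delta)v_k=g_k+e_k,\qquad e_k\to0. \tag{7}$$

Suppose that $\chi(v_{k+1})\ne\chi(v_k)$, and let $D=g_{k+1}-g_k$. Each cut is the unique maximizer for its own values, so

$$D\cdot v_{k+1}>0>D\cdot v_k .$$

Hence $D\ne0$, and (7) gives $D\cdot(g_k+e_k)>0$. Consequently

$$|g_{k+1}|^2-|g_k|^2=|D|^2+2D\cdot g_k\ \ge\ |D|\,\big(|D|-2|e_k|\big). \tag{8}$$

The nonzero vector $D$ belongs to a fixed finite set, so the right side is positive once $k$ is large. From then on, every change of cut strictly increases $|g_k|$, which has only finitely many possible values. The cut is therefore eventually constant. Call it $x$, and put $g=g(x)$.

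*The four properties.* By (7), $v_k\to g/\delta$, and by (6) the records tend to $x$. The current session occupies a vanishing fraction of the elapsed time, so the record of the whole history also tends to $x$. The stimulus frequencies tend to the $p_i$ by the law of large numbers. This proves 1.

For large $k$, (4) gives $v_k\cdot g=\sum p_i|u_i-u_m|>0$, so $g\ne0$. Thus $x\ne0$, and since its entries sum to zero it has entries of both signs. Being a cut, it satisfies $|x_i|=p_i$ for all $i$ except possibly one index $m$. This proves 2.

By (3), $W-B=2|g|^2>0$. If $i$ and $j$ are as in 3, then $u_i\ge u_m\ge u_j$ in every late session. So $v_k\cdot(\alpha_i-\alpha_j)\ge0$, and 3 follows because $2\delta v_k\to\mu_1-\mu_0$.

Finally, $H(R)=1$ because $x$ is even. The mutual information is therefore

$$1-p_m\,H(R\mid\text{stimulus }m)\ \ge\ 1-p_m,$$

and it equals 1 if $|x_m|=p_m$. If $n$ is even and all $p_i=1/n$, then $nx_m$ is a sum of an odd number of signs and has modulus at most 1. Hence $|x_m|=p_m$. This proves 4. ∎

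## 7. THE BEST DICHOTOMY

Property 3 says that the stimuli are correctly sorted with respect to the classes actually formed. It leaves open that quite different classes might be better. In the course of his proof, Rosenblatt goes beyond his statement and argues that the best dichotomy will eventually be preferred. One addition to the machine secures this among even divisions.

After session $k$, run a *trial session* of length $k^8$, using fresh independent values $w_k$, uniform on $[-1,1]^N$. Let $c'_k$ be its trace. If

$$|c'_k|>|c_k|+k^{-1/2},$$

*accept* the trial and set $v_{k+1}=c'_k+\zeta_k/k$. Otherwise use (2).

**THEOREM B.** *Under the hypotheses of Theorem A, the perceptron with trials almost surely has properties 1 to 4, where "the values" are the retained values $v_k$. In addition, its limiting division maximizes $W$ and minimizes $B$ over all even divisions.*

*Proof.* The $v_k$ are still bounded and still receive fresh noise, so (6) holds as before. We also have $\Pr(\gamma(w_k)\le k^{-2})=O(k^{-2})$. The lemma therefore bounds the expected error of a trial record by $O(k^{-2})+Ck^2/k^4$, and (6) holds for the trials too.

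With $g'_k=g(\chi(w_k))$, it follows that

$$|c'_k|-|c_k|=|g'_k|-|g_k|+o(k^{-1/2}).$$

As there are finitely many cuts, a late trial is accepted exactly when $|g'_k|>|g_k|$.

After an acceptance, $v_{k+1}=g'_k+o(1)$, and $(g_{k+1}-g'_k)\cdot v_{k+1}\ge0$ by the maximizing property. The calculation (8), with $g'_k$ in place of $g_k$, then gives $|g_{k+1}|\ge|g'_k|>|g_k|$ for large $k$.

So every late acceptance, like every other late change of cut, increases $|g_k|$. Both must cease. Trials occupy a vanishing fraction of the time, and properties 1 to 4 follow as before, with some final vector $g$.

Fix $x^*\in X$ maximizing $|g(x^*)|$. For each of the finitely many possible values $b$ of $|g|$ with $b<|g(x^*)|$, the event

$$w_k\cdot g(x^*)>b\,|w_k|$$

has a fixed positive probability. Almost surely, each of these events occurs infinitely often. Whenever it does,

$$|w_k|\,|g'_k|\ \ge\ w_k\cdot g'_k\ \ge\ w_k\cdot g(x^*)\ >\ b\,|w_k|.$$

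If $|g|$ were equal to $b$, infinitely many trials would thus be accepted. Hence $|g|=|g(x^*)|$, and (3) completes the proof. ∎

**COROLLARY.** *Suppose that the environment consists of two classes, each of probability $\frac12$. Suppose also that, for some $\kappa$, we have $\alpha_i\cdot\alpha_j>\kappa$ within each class and $\alpha_i\cdot\alpha_j<\kappa$ between the classes. Then the perceptron with trials almost surely arrives at exactly these classes, and its limiting response carries exactly one bit.*

*Proof.* For $x\in X$, since $\sum x_i=0$,

$$|g(x)|^2=\sum_{i,j}x_ix_j(\alpha_i\cdot\alpha_j-\kappa)\le\sum_{i,j}p_ip_j\,|\alpha_i\cdot\alpha_j-\kappa|.$$

Equality holds exactly when $x_i=p_i$ on one class and $x_i=-p_i$ on the other. ∎

## 8. SIGNIFICANCE AND LIMITS OF THE RESULT

Finite environments are the setting of Rosenblatt's own argument for an arbitrary dichotomy. Within that setting, Theorems A and B assume no clustering, no symmetry, and no large number of A-units. They also confirm his idea that the most firmly held classification is the most coherent one. By (3) and (4), the mean distance of the input from its median tends to exactly $(W-B)/2\delta$.

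Two of his assertions cannot be kept to the letter. The first is the corollary on decay, refuted in Section 3. The second is the exact bit in every environment. A binary response carries a full bit only if it picks out a set of stimuli of probability $\frac12$, and three equally likely stimuli admit no such set. We have kept the responses exactly balanced and confined the uncertainty to one stimulus, without claiming that the resulting loss is always the least possible.

The session lengths were chosen for ease of proof, and no useful rate of learning is claimed. The theorems establish that Class C′ perceptrons exist. They do not determine which perceptrons with fixed parameters, reinforced after every stimulus, belong to the class.

## REFERENCES

1. ROSENBLATT, F., "Two theorems of statistical separability in the perceptron", with Appendix and Discussion, in *Mechanisation of Thought Processes*, Vol. 1, H.M.S.O., London (1959).
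2. GLUSHKOV, V. M., "On the question of self-instruction in the perceptron", *Zh. Vychisl. Mat. Mat. Fiz.*, 1962, **2**, p. 1102.
3. RUMELHART, D. E., and ZIPSER, D., "Feature discovery by competitive learning", *Cognitive Science*, 1985, **9**, p. 75.
4. MacQUEEN, J., "Some methods for classification and analysis of multivariate observations", *Proc. Fifth Berkeley Symposium*, 1967, **1**, p. 281.
5. DASGUPTA, S., MAHAJAN, G., and SO, G., "Convergence of online $k$-means", arXiv:2202.10640 (2022).
6. KWAK, N., "Principal component analysis based on L1-norm maximization", *IEEE Trans. Pattern Analysis and Machine Intelligence*, 2008, **30**, p. 1672.
7. FELZENSZWALB, P., KLIVANS, C., and PAUL, A., "Iterated linear optimization", arXiv:2012.02213 (2020).
8. MONDERER, D., and SELA, A., "Fictitious play and no-cycling conditions", discussion paper, June 1997.
9. BERGER, U., "Brown's original fictitious play", *Journal of Economic Theory*, 2007, **135**, p. 572.
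10. DeSIENO, D., "Adding a conscience to competitive learning", *Proc. IEEE International Conference on Neural Networks*, 1988, **1**, p. 117.
11. ROBBINS, H., and MONRO, S., "A stochastic approximation method", *Annals of Mathematical Statistics*, 1951, **22**, p. 400.
12. NEWLING, J., and FLEURET, F., "Nested mini-batch k-means", arXiv:1602.02934 (2016).
13. SOLIS, F. J., and WETS, R. J.-B., "Minimization by random search techniques", *Mathematics of Operations Research*, 1981, **6**, p. 19.
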